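# Stability and Consistency of Incremental Stochastic Majorization-Minimization Algorithms with Applications to Mixture of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

When observations arrive as a stream, the incremental stochastic Majorization-Minimization (MM) algorithm fits a model by minimizing a running average of surrogates, one per observation. The consistency theorem of Tran et al. (2026) for this algorithm assumes that the iterates stay in a compact set. It also imposes strictness, Sard-type and sublevel-set conditions on a Lyapunov function. We show that these hypotheses are incompatible whenever the surrogate has more statistics than parameters. We then prove the same conclusion without the three Lyapunov conditions, for all Robbins–Monro step sizes. For a general class of losses, with no latent-variable structure required, we also derive stability from conditions on the model. Finally, we treat the unprojected algorithms for softmax-gated mixture of experts (MoE) models with bounded data and step sizes proportional to $n^{-\alpha}$. For multinomial logistic experts, the gradient vanishes almost surely for every $\alpha\in(1/2,1]$, even when the parameters diverge. For Gaussian experts, all limit points are almost surely stationary for every $\alpha\in(3/5,1]$. Neither MoE result assumes anything about the trajectory.

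## 1 Introduction

### 1.1 Mixture of experts models

An MoE model [7, 8] describes a response by several expert distributions, whose weights are set by a covariate-dependent gate. Its parameter space is not compact. A gate may sharpen without limit, an expert may lose all of its mass, and a Gaussian variance may approach zero. A convergence theory for the algorithms used in practice has to allow for these possibilities. Batch MM fitting of multinomial logistic MoE models is studied in [22]. Our subject is the streaming algorithms of Tran et al. [21].

### 1.2 Majorization–Minimization algorithms

MM algorithms [12] repeatedly minimize a tangent upper bound on the objective, and Expectation-Maximization (EM) [4] is the best-known example. Cappé and Moulines [3] analyzed an online EM algorithm that applies stochastic approximation to the sufficient statistics. Nguyen et al. [19] extended it to linearly parameterized majorizers. The consistency theorems [3, Theorem 5] and [21, Theorem 1] both assume stability and a Sard-type condition. Stability can be enforced by truncation [1, 11], but this changes the algorithm.

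A second line of work follows the minimum value of the averaged surrogate [17, 18]. Mairal [16] obtains almost-sure stationarity in this way without a Sard-type condition. He requires a compact parameter set, uniformly strongly convex surrogates and $\sum_n\gamma_n^2\sqrt n<\infty$, which means $\alpha>3/4$. Lyu [15] extends this approach to weakly convex surrogates and dependent data, and obtains rates under uniform regularity assumptions. Non-asymptotic bounds based on a globally smooth Lyapunov function appear in [5, 9].

### 1.3 Contributions and practical implications

We improve [21, Theorem 1] in two steps. Theorem 1 below removes its strictness, Sard-type and sublevel-set conditions, as well as the second derivatives and the monotonicity of the steps. It also adds convergence of the objective values. This matters because, by Proposition 1, the removed conditions cannot hold for either MoE model in [21].

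Theorem 2 addresses the stability assumption. It first replaces that assumption by a growth condition that tolerates polynomial divergence. It then gives conditions on the model under which the growth condition, and stability itself, hold almost surely. Theorems 3 and 4 treat the two MoE algorithms, which need no projection, penalty or variance floor.

Our starting point is the surrogate-value inequality of [16, 17]. The main new ingredient is a correction that subtracts the sampling error at recent iterates. Only increments of the sampling error then remain, and the curvature of the surrogates absorbs them. We bound these increments by the offset symmetrization technique of [14, 25]. Perturbing a Lyapunov function and passing to limit paths are general devices of stochastic approximation [11].

**Notation.** We write $[K]=\{1,\dots,K\}$, $\|\cdot\|$ for the Euclidean norm, $d(\cdot,\cdot)$ for the distance to a set, and $\nabla\phi$ for the $D\times T$ Jacobian of $\phi$. The letters $c,C$ denote positive finite constants. In almost-sure statements they may depend on the sample path, but never on time indices.

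**Paper organization.** Section 2 presents the algorithm, Section 3 the general theory, and Section 4 the MoE results. Section 5 lists what remains open. The proofs are in Appendices A and B, and the standard tools are in Appendix C.

## 2 The incremental stochastic MM algorithm

### 2.1 Primitive optimization problem

Let $\mathbb T\subset\mathbb R^T$ be open, and let $z$ have law $\pi$ on a Borel subset $\mathcal Z$ of a Euclidean space. The objective is $F(\theta)=\mathbb E_\pi[f(\theta;z)]$, where $f$ is measurable and each $f(\theta;\cdot)$ is integrable. The following framework of [19, 21] is assumed throughout.

**P1 (Exponential family majorizer).** There are $C^1$ maps $\psi:\mathbb T\to\mathbb R$ and $\phi:\mathbb T\to\mathbb R^D$, and a measurable $\bar S:\mathbb T\times\mathcal Z\to\mathbb R^D$, with the following property. Setting $h(s;\theta)=-\psi(\theta)+\langle s,\phi(\theta)\rangle$, we have, for all $\theta,\theta^\circ,z$,
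$$g(\theta,z;\theta^\circ):=f(\theta^\circ;z)+h(\bar S(\theta^\circ;z);\theta)-h(\bar S(\theta^\circ;z);\theta^\circ)\ \ge\ f(\theta;z).$$

**P2 (Convex set).** The values of $\bar S$ lie in the closure of an open convex set $\mathbb S\subset\mathbb R^D$.

**P3 (Data).** The observations $z_1,z_2,\dots$ are independent with law $\pi$. The mean $\bar s(\theta)=\mathbb E_\pi[\bar S(\theta;z)]$ exists and lies in $\mathbb S$.

**P4 (Unique minimum).** For each $s\in\mathbb S$, the function $h(s;\cdot)$ has exactly one stationary point $\bar\theta(s)$, which is its global minimizer.

**P5 (Smooth objective).** The function $F$ is $C^1$.

Allowing the closure in P2, as in [3], accommodates rank-one Gaussian statistics.

### 2.2 Incremental MM algorithm

Fix $s_0\in\mathbb S$ and deterministic steps $\gamma_n\in(0,1)$ with $\sum_n\gamma_n=\infty$ and $\sum_n\gamma_n^2<\infty$. The algorithm is
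$$\theta_n=\bar\theta(s_n),\qquad s_{n+1}=s_n+\gamma_{n+1}\{\bar S(\theta_n;z_{n+1})-s_n\}.\tag{1}$$
By P2, $s_n\in\mathbb S$ for all $n$. A path is *stable* if $(s_n)$ stays in some compact set $\mathbb K\subset\mathbb S$. Put
$$t_n=\sum_{j=1}^n\gamma_j,\qquad A_n=\prod_{j=1}^n\frac1{1-\gamma_j},\qquad w_{0,n}=\frac1{A_n},\qquad w_{j,n}=\frac{\gamma_jA_j}{A_n}\quad(1\le j\le n).$$
These weights sum to one, and $s_n=w_{0,n}s_0+\sum_{j=1}^nw_{j,n}\bar S(\theta_{j-1};z_j)$. We measure the noise level by
$$\varepsilon_n=\log(n+2)\max_{0\le j\le n}w_{j,n}.$$

*Polynomial steps* means $\gamma_n=\gamma_\star n^{-\alpha}$ with $\gamma_\star\in(0,1)$ and $\alpha\in(1/2,1]$. The sequence $\gamma_jA_j$ eventually increases to infinity if $\alpha<1$, and is bounded if $\alpha=1$. Hence
$$t_n\asymp n^{1-\alpha},\quad\varepsilon_n\asymp n^{-\alpha}\log n\quad(\alpha<1);\qquad t_n\asymp\log n,\quad\varepsilon_n\asymp n^{-\gamma_\star}\log n\quad(\alpha=1).\tag{2}$$

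## 3 Convergence properties of the incremental stochastic MM algorithm

### 3.1 Limiting points, stationary points and a Lyapunov inequality

Define
$$\eta(s)=\bar s(\bar\theta(s))-s,\qquad\mathbb F=\{s\in\mathbb S:\eta(s)=0\},\qquad\mathbb L=\{\theta\in\mathbb T:\nabla F(\theta)=0\}.$$
The analysis in [21] uses $V=F\circ\bar\theta$. Its Assumptions 4–6 require that $\langle\nabla V,\eta\rangle$ vanish only on $\mathbb F$, that $V(\mathbb F)$ be nowhere dense, and that $\mathbb F$ lie in a compact sublevel set of $V$. Its Assumption 7 requires stability and $\mathbb F\ne\emptyset$.

**Proposition 1.**

(a) The map $\bar\theta$ is continuous, and $\nabla F(\bar\theta(s))=\nabla\phi(\bar\theta(s))^\top\eta(s)$.

(b) Suppose that $D>T$. Then no nonempty sublevel set of $V$ is compact. If moreover $\bar\theta$ is $C^1$ and $\mathbb F\neq\emptyset$, then $\nabla V$ vanishes at some point outside $\mathbb F$.

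The identity in (a) is already in [21]. Part (b) shows that the hypotheses of [21, Theorem 1] cannot all hold when $D>T$.

**A Lyapunov function with memory.** Let $\beta_n=1-(1-\gamma_n)^2\in[\gamma_n,2\gamma_n]$. For $0\le m<n$, define a second family of probability weights by
$$v_{0,n}=A_1^2/A_n^2,\qquad v_{m,n}=(A_{m+1}^2-A_m^2)/A_n^2\quad(m\ge1).$$
Given real functions $f_j\le g_j$ on $\mathbb T$ for $j\ge0$, and points $\vartheta_n\in\mathbb T$, set
$$\bar g_n=\sum_{j=0}^nw_{j,n}g_j,\qquad Z_n=\sum_{j=0}^nw_{j,n}(f_j-F),\qquad E_n=\sum_{j=0}^nw_{j,n}(g_j-f_j).$$
Thus $\bar g_n=F+Z_n+E_n$, where $Z_n$ is the sampling error and $E_n\ge0$ is the majorization error. For a function $u$ on $\mathbb T$, write $\Delta_{m,n}u=u(\vartheta_n)-u(\vartheta_m)$ and $\Delta_nu=\sum_{m<n}v_{m,n}\Delta_{m,n}u$. Finally, let
$$G_n=E_n(\vartheta_n),\qquad R_{m,n}=\Delta_{m,n}\bar g_m+E_m(\vartheta_n)+E_m(\vartheta_m),\qquad\iota_n=(g_{n+1}-f_{n+1})(\vartheta_n),$$
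$$\tilde F_n=\sum_{m<n}v_{m,n}F(\vartheta_m),\qquad M_n=\sum_{k=1}^{n-1}\gamma_{k+1}(1-\beta_{k+1})\,\Delta_k(f_{k+1}-F).$$
Unless stated otherwise, $\vartheta_n=\theta_n$ and
$$f_0=0,\quad g_0=h(s_0;\cdot)-h(s_0;\theta_0),\qquad f_j=f(\cdot;z_j),\quad g_j=g(\cdot,z_j;\theta_{j-1})\quad(j\ge1).\tag{3}$$
With this choice, $\bar g_n$ equals $h(s_n;\cdot)$ up to a constant, and $\iota_n=0$. The next result is deterministic.

**Proposition 2 (Lyapunov inequality).** Assume that $\inf_nF(\vartheta_n)>-\infty$ and that $\bar g_{n+1}(\vartheta_{n+1})\le\bar g_{n+1}(\vartheta_n)$ for all $n$. Let $r_{m,n}\ge0$ be such that $\rho_{m,n}:=R_{m,n}+r_{m,n}$ satisfies
$$\max\{|\Delta_{m,n}Z_m|,\,|\Delta_{m,n}Z_n|\}\le\rho_{m,n}/100\qquad(m<n).\tag{4}$$
Put $r_n=\sum_{m<n}v_{m,n}r_{m,n}$ and $\rho_n=\sum_{m<n}v_{m,n}\rho_{m,n}$. Then there is $C$ such that, for all $N$,
$$\max_{n\le N}F(\vartheta_n)+\sum_{n<N}\gamma_{n+1}(G_n+\rho_n)\le C\Big(1+\max_{n\le N}r_n+\sum_{n<N}\gamma_{n+1}(r_n+\iota_n)+\max_{n\le N}|M_n|\Big).\tag{5}$$
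If the right-hand side is bounded in $N$, then $\tilde F_n$ converges.

### 3.2 Consistency of the incremental stochastic MM algorithm

**Assumption 1 (Lipschitz minimizer).** The map $\phi\circ\bar\theta$ is locally Lipschitz on $\mathbb S$.

**Assumption 2 (Second moment).** The map $s\mapsto\mathbb E_\pi\|\bar S(\bar\theta(s);z)\|^2$ is bounded on compact subsets of $\mathbb S$.

**Theorem 1 (Consistency).** Under Assumptions 1 and 2, on almost every stable path, $F(\theta_n)$ converges and $d(\theta_n,\mathbb L)\to0$. If $\eta$ is continuous, then also $d(s_n,\mathbb K\cap\mathbb F)\to0$, for any compact $\mathbb K\subset\mathbb S$ containing the path.

Our two assumptions follow from Assumptions 2 and 3 of [21], so Theorem 1 contains [21, Theorem 1].

### 3.3 Stability of the incremental stochastic MM algorithm

Call a family of functions $u_a(z)$, indexed by a subset of a Euclidean space, *tame* if it is continuous in $a$ and $(a,z)\mapsto u_a(z)$ is the restriction of a function definable in $(\mathbb R,+,\cdot,\exp)$. Any finite formula built from arithmetic operations, $\exp$, $\log$, maxima and minima is definable.

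**Assumption 3 (Tame loss).** The family $f(\theta;\cdot)$ is tame and $\inf F>-\infty$. There is $\Lambda:\mathbb T^2\to[1,\infty)$ with $\sup_z|f(\theta;z)-f(\theta';z)|\le\Lambda(\theta,\theta')$.

The next assumption is optional and widens the range of admissible steps. It does not require uniform strong convexity.

**Assumption 4 (Curvature).** The set $\mathbb T$ and the function $h(s_0;\cdot)$ are convex. For all $\theta,\theta',\theta^\circ,z$, writing $f=f(\cdot;z)$ and $g=g(\cdot,z;\theta^\circ)$,
$$\frac{(f(\theta)-f(\theta'))^2}{\Lambda(\theta,\theta')}\le g(\theta)-g(\theta')-\langle\nabla g(\theta'),\theta-\theta'\rangle+(g-f)(\theta)+(g-f)(\theta').$$

**Theorem 2 (Stability and consistency).** Let Assumptions 2 and 3 hold and let $(\gamma_n)$ be nonincreasing. Set $\kappa=1$ if Assumption 4 holds, and $\kappa=1/2$ otherwise. With $\hat\Lambda_n=\sum_{m<n}w_{m+1,n}\Lambda(\theta_n,\theta_m)$, consider the condition
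$$\sup_n\varepsilon_n^\kappa\hat\Lambda_n<\infty,\qquad\sum_n\gamma_{n+1}\varepsilon_n^\kappa\hat\Lambda_n<\infty.\tag{6}$$

(a) On almost every path satisfying (6), $F(\theta_n)$ is bounded, $\sum_n\gamma_{n+1}G_n<\infty$, and $\bar\theta(s)\in\mathbb L$ for every limit point $s\in\mathbb S$ of $(s_n)$.

(b) If $\Lambda(\theta,\theta')\le C(1+|F(\theta)|+|F(\theta')|)$ on $\mathbb T^2$ and $\sum_n\gamma_{n+1}\varepsilon_n^\kappa<\infty$, then (6) holds almost surely.

(c) Suppose that $F$ has compact sublevel sets, $\bar s$ is continuous, and $\mathbb E_\pi\|\bar S(\theta;z)\|^2$ is locally bounded on $\mathbb T$. Then almost every path satisfying (6) is stable and satisfies all conclusions of Theorem 1.

Together, (b) and (c) give the conclusion of [21, Theorem 1] with no hypothesis on the trajectory. By (2), polynomial steps qualify for every $\alpha>1/2$ under Assumption 4. They qualify for every $\alpha>2/3$ with no curvature condition on the majorizer.

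**Example (robust regression).** Let $f(\theta;z)=\log(1+(y-\theta^\top x)^2)$, with $(x,y)$ bounded and $\mathbb E_\pi[xx^\top]\succ0$. Linearizing the logarithm turns (1) into online iteratively reweighted least squares, for which $D>T$.

For some $\delta>0$, we have $\pi(|a^\top x|\ge\delta)\ge\delta$ for all unit vectors $a$. Hence $F(\theta)\ge c\log(1+\|\theta\|)-C$, and $0\le f(\theta;z)\le C(1+F(\theta))$. Moreover, $g-f=e^u-1-u$ with $u=f(\theta;z)-f(\theta^\circ;z)$. By Lemma 7(a), Assumption 4 holds with $\Lambda=C(1+F(\theta)+F(\theta'))$. The algorithm is therefore almost surely stable and consistent for every $\alpha\in(1/2,1]$.

## 4 An application to the softmax-gated MoE models

Let $z=(x,y)$ range over a compact set. Let $\hat x$ and $\check x$ be vectors of monomials in $x$, each including the constant $1$. For $K\ge2$ and $\theta=(\omega,\upsilon_1,\dots,\upsilon_K)$, with $\omega_K=0$, define
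$$\mathsf g_k(x;\omega)=\frac{e^{\omega_k^\top\hat x}}{\sum_le^{\omega_l^\top\hat x}},\qquad q_k(\theta;z)=\mathsf g_k(x;\omega)\,e^{-\ell(\upsilon_k;z)},\qquad f=-\log\sum_kq_k,\qquad\tau_k=\frac{q_k}{\sum_lq_l}.$$
Here $e^{-\ell}$ is the conditional density of an expert. With $\tau^\circ=\tau(\theta^\circ;z)$, Jensen's bound is
$$J(\theta)=\sum_k\tau_k^\circ\log\frac{\tau_k^\circ}{q_k(\theta;z)}=f(\theta;z)+\mathrm{KL}(\tau^\circ\,\|\,\tau(\theta;z)).\tag{7}$$
Following Böhning [2], the surrogate of [21] replaces the gating part $-\sum_k\tau_k^\circ\log\mathsf g_k$ of $J$ by its tangent at $\omega^\circ$ plus $\frac12(\omega-\omega^\circ)^\top B(x)(\omega-\omega^\circ)$, where
$$B(x)=\Big(\frac34I_{K-1}-\frac{\mathbf 1\mathbf 1^\top}{2(K-1)}\Big)\otimes\hat x\hat x^\top+\epsilon^*I,\qquad\epsilon^*>0.$$
This matrix dominates the Hessian of the gating part. In both models below, $f\le J\le g$. We take $\mathbb S$ to be the set of statistics with positive definite symmetric matrix blocks and positive masses. The number of experts and the initial value $s_0\in\mathbb S$ are arbitrary, and the model may be misspecified.

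### 4.1 Softmax-gated Gaussian MoE models for continuous output data

Here $y\in\mathbb R^Q$, $\upsilon_k=(\Upsilon_{k,i},\sigma_{k,i})_{i\in[Q]}$, and
$$\ell(\upsilon_k;z)=\sum_{i=1}^Q\Big\{\frac{(y_i-\Upsilon_{k,i}^\top\check x)^2}{2\sigma_{k,i}^2}+\log\sigma_{k,i}\Big\}+\text{const}.$$
The expert part of $J$ is kept exactly. Its statistics for the block $(k,i)$ are $\tau_k$ and $\tau_k\tilde z_i\tilde z_i^\top$, where $\tilde z_i=(\check x,y_i)$. Recursion (1) is then Algorithm 2 of [21].

We list each monomial of $\check x$ once. Repeating the constant, as in [21], gives the same fitted models for another $s_0$. Indeed, the redundant coefficients occur only in the initial quadratic and can be minimized out.

Let $\eta^{\rm ex}$ denote the expert coordinates of $\eta$, and define the residual
$$\mathcal D_n=\|\nabla_\omega F(\theta_n)\|+\|\eta^{\rm ex}(s_n)\|.$$
By Proposition 1(a), $\mathcal D_n\to0$ implies that every limit point of $(\theta_n)$ in $\mathbb T$ belongs to $\mathbb L$.

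**Theorem 3 (Gaussian experts).** Assume that $x$ has a Lebesgue density and that $y$ has a uniformly bounded conditional density given $x$. Use polynomial steps.

(a) If $\alpha\in(3/5,1]$, then almost surely $F(\theta_n)$ is bounded, $\sum_n\gamma_{n+1}\mathcal D_n^2<\infty$, and $\mathcal D_n\to0$.

(b) If $\alpha\in(1/2,3/5]$, the same conclusions hold on almost every path with $\|\omega_n\|=O(n^a)$ for some $a<2\alpha-1$. Without this restriction, almost surely,
$$\sum_{n\le N}\gamma_{n+1}\mathcal D_n^2=O\big(N^{(3-5\alpha)/2}\log^2N\big)=o(t_N).$$

### 4.2 Softmax-gated multinomial logistic MoE models for discrete output data

Now $y$ takes finitely many values, and $\ell(\upsilon_k;z)$ is the multinomial logistic loss with features $\check x$. Each $\ell(\upsilon_k;z)$ in $J$ is also replaced by its tangent plus a quadratic, with a matrix $B'(x)$ of the same form as $B(x)$. This gives Algorithm 3 of [21]. For this model we set $\mathcal D_n=\|\nabla F(\theta_n)\|$.

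**Theorem 4 (Multinomial logistic experts).** For every data distribution with bounded covariates, and polynomial steps with any $\alpha\in(1/2,1]$, almost surely
$$\sup_nF(\theta_n)<\infty,\qquad\sum_n\gamma_{n+1}\|\nabla F(\theta_n)\|^2<\infty,\qquad\nabla F(\theta_n)\to0.$$

In Theorems 3(a) and 4, summability also gives $\min_{n\le N}\mathcal D_n^2=o(1/t_N)$.

### 4.3 Why do the earlier theorems not cover these models?

Both models have $D>T$. By Proposition 1(b), the assumptions invoked in [21, Theorems 2 and 3] cannot all hold.

Stability itself can also fail. Take two classes, $x$ uniform on $[-1,1]$, $y=\mathbf 1\{x>0\}$, and affine expert logits for the class $y=1$. The derivative of $F$ with respect to any expert slope is strictly negative everywhere, so $\mathbb L=\emptyset$. Theorem 4 then shows that $\nabla F(\theta_n)\to0$ and $\|\theta_n\|\to\infty$. Thus $d(\theta_n,\mathbb L)\to0$ cannot be added to that theorem.

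## 5 Conclusion and future investigation

Stable paths of the incremental stochastic MM algorithm are consistent under a local Lipschitz condition and a second moment. For tame losses, stability follows from checkable conditions on the model, and for the MoE algorithms it is not needed.

We have not proved unconditional convergence of the whole sequence $\mathcal D_n$ for Gaussian experts when $\alpha\in(1/2,3/5]$, and we do not claim that $3/5$ is sharp. Like those of [21], our MoE results assume bounded data. They concern stationarity and do not assert convergence to a single point.

## A Proofs of main results

Let $\mathcal F_n=\sigma(z_1,\dots,z_n)$, $\xi_j=\bar S(\theta_{j-1};z_j)-\bar s(\theta_{j-1})$, and $\zeta_n=\sum_{j=1}^nw_{j,n}\xi_j$. Write $P_nu=\sum_{j=1}^nw_{j,n}u(z_j)$ and $Pu=\mathbb E_\pi[u]$.

The weights satisfy $v_{m,n+1}=(1-\beta_{n+1})v_{m,n}$ for $m<n$, and $v_{n,n+1}=\beta_{n+1}$ for $n\ge1$. For $m\ge1$, we also have $v_{m,n}A_n/A_m=(1+A_{m+1}/A_m)w_{m+1,n}$. Since $A_n\to\infty$ and $A_{m+1}/A_m\to1$, it follows that
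$$v_{m,n}\frac{A_n}{A_m}\le Cw_{m+1,n},\qquad\sum_{m<n}v_{m,n}\frac{A_n}{A_m}\to2,\qquad\sum_{n>m}\gamma_{n+1}v_{m,n}\le v_{m,m+1}\le C\gamma_{m+1}.\tag{8}$$
The sequences $A_n\varepsilon_n$ and $A_nE_n(\theta)$ are nondecreasing in $n$.

We begin with three lemmas, proved in Appendix B.

**Lemma 1 (Limit paths).** Under Assumption 2, consider paths on which
$$\sum_n\gamma_{n+1}\sum_{m<n}v_{m,n}\{h(s_m;\theta_n)-h(s_m;\theta_m)\}<\infty.\tag{9}$$
On almost every such path, $\bar\theta(s)\in\mathbb L$ for every limit point $s\in\mathbb S$ of $(s_n)$. If the path is stable, then $F(\theta_n)-\tilde F_n\to0$. If in addition $\eta$ is continuous, all limit points of $(s_n)$ lie in $\mathbb F$.

**Lemma 2 (Weighted offset inequality).** Let $\mathcal U$ be a tame family with values in $[-1,1]$, and fix $\lambda\in(0,1]$. Almost surely there is $C$ such that, for all $n$ and all $u\in\mathcal U$,
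$$|P_nu-Pu|\le\lambda(P_n+P)u^2+C\varepsilon_n,\qquad|P_nu-Pu|\le C\sqrt{\varepsilon_n},$$
$$Pu^2\le2P_nu^2+C\varepsilon_n,\qquad P_nu^2\le2Pu^2+C\varepsilon_n.$$

**Lemma 3 (Absorbing the noise).** Let $f$ be tame, $\inf F>-\infty$, and $(\gamma_n)$ nonincreasing. Use the functions (3) and adapted points $\vartheta_n$ with $\bar g_{n+1}(\vartheta_{n+1})\le\bar g_{n+1}(\vartheta_n)$. Let $\Lambda_{m,n}\ge1$ bound $\sup_z|\Delta_{m,n}f(\cdot;z)|$, and put $\hat\Lambda_n=\sum_{m<n}w_{m+1,n}\Lambda_{m,n}$. Assume either that $\kappa=1/2$ and $R_{m,n}\ge0$, or that $\kappa=1$ and
$$P_m(\Delta_{m,n}f)^2\le\Lambda_{m,n}(R_{m,n}+\Lambda_{m,n}\varepsilon_m)\qquad(m<n).\tag{10}$$
Then, almost surely, Proposition 2 applies with $r_n\le C\varepsilon_n^\kappa\hat\Lambda_n$. On paths with $\sup_n\varepsilon_n^\kappa\hat\Lambda_n<\infty$, the term $\max_{n\le N}|M_n|$ can be deleted from (5).

### A.1 Proof of Proposition 1

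(a) On a small sphere around $\bar\theta(s)$, the function $h(s;\cdot)$ exceeds its minimum by a fixed positive amount. For $s'$ close to $s$, the function $h(s';\cdot)$ therefore has a local minimizer inside the sphere. By P4 this point is $\bar\theta(s')$, which proves continuity.

Taking expectations in P1 shows that $h(\bar s(\theta);\cdot)-F$ is minimal at $\theta$. Thus $\nabla F(\theta)=-\nabla\psi(\theta)+\nabla\phi(\theta)^\top\bar s(\theta)$. At $\theta=\bar\theta(s)$ we have $\nabla\psi(\theta)=\nabla\phi(\theta)^\top s$, and the identity follows.

(b) Given $s\in\mathbb S$, choose $u\ne0$ with $\nabla\phi(\bar\theta(s))^\top u=0$. By P4, $\bar\theta$ is constant on the open interval $(s+\mathbb Ru)\cap\mathbb S$. This interval lies in no compact subset of $\mathbb S$, which proves the first claim. If $s\in\mathbb F$, then $\nabla F(\bar\theta(s))=0$. For small $\lambda\neq0$ we get $\nabla V(s+\lambda u)=0$, while $\eta(s+\lambda u)=-\lambda u\neq0$. ∎

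### A.2 Proof of Proposition 2

Adding one constant to $F$ and to all $f_j,g_j$, we may assume that $F(\vartheta_n)\ge0$. By (8), there is $n_0\geq1$ such that $\sum_mv_{m,n}A_n/A_m\le3$ for $n\ge n_0$. Take $n\ge n_0$, and abbreviate $\gamma=\gamma_{n+1}$ and $\beta=\beta_{n+1}$.

**The averaged objective.** Since $\bar g_m=F+Z_m+E_m$,
$$R_{m,n}=\Delta_{m,n}F+\Delta_{m,n}Z_m+2E_m(\vartheta_n).$$
Use (4) and $E_m(\vartheta_n)\le(A_n/A_m)G_n$, and average over $m$. This gives
$$0\le0.99\rho_n\le F(\vartheta_n)-\tilde F_n+6G_n+r_n.\tag{11}$$
Consequently,
$$\tilde F_{n+1}-\tilde F_n=\beta\{F(\vartheta_n)-\tilde F_n\}\ge\gamma(0.99\rho_n-12G_n-2r_n).\tag{12}$$

**The corrected surrogate value.** Define
$$U_n=\bar g_n(\vartheta_n)-\sum_{m<n}v_{m,n}Z_n(\vartheta_m)=F(\vartheta_n)+G_n+\Delta_nZ_n.$$
From time $n$ to time $n+1$, the first term increases by at most
$$\gamma\{g_{n+1}(\vartheta_n)-\bar g_n(\vartheta_n)\}=\gamma(\iota_n-G_n)+(Z_{n+1}-Z_n)(\vartheta_n).$$
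The subtracted sum increases by exactly $\sum_{m<n}v_{m,n}(Z_{n+1}-Z_n)(\vartheta_m)+\beta\Delta_nZ_{n+1}$. Using $Z_{n+1}=(1-\gamma)Z_n+\gamma(f_{n+1}-F)$, we obtain
$$\begin{aligned}U_{n+1}-U_n&\le\gamma(\iota_n-G_n)+(1-\beta)\Delta_nZ_{n+1}-\Delta_nZ_n\\&=\gamma(\iota_n-G_n)-\{1-(1-\gamma)^3\}\Delta_nZ_n+M_{n+1}-M_n\\&\le\gamma(\iota_n-G_n+0.03\rho_n)+M_{n+1}-M_n.\end{aligned}$$

**Conclusion.** Let $Y_n=U_n-\tilde F_n/24$. Since $0.99/24>0.04$, inequality (12) gives
$$Y_{n+1}-Y_n\le-\frac{\gamma}{100}(G_n+\rho_n)+\gamma(r_n+\iota_n)+M_{n+1}-M_n.$$
By (4) and (11), $Y_n\ge\frac12F(\vartheta_n)-\frac1{24}\tilde F_n-r_n$.

Let $\mathcal B_N$ be the bracket in (5), and let $X_N=\max_{n\le N}F(\vartheta_n)$. Summing yields, for $n_0\le n\le N$,
$$\frac12F(\vartheta_n)+\frac1{100}\sum_{k=n_0}^{n-1}\gamma_{k+1}(G_k+\rho_k)\le C\mathcal B_N+\frac{X_N}{24}.$$
Maximizing over $n$ gives $X_N\le C\mathcal B_N$, and (5) follows. If $\mathcal B_N$ is bounded, then $\tilde F_n$ is bounded. By (12), the negative parts of its increments are summable, so it converges. ∎

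### A.3 Proof of Theorem 1

By a countable exhaustion of $\mathbb S$, it suffices to consider paths that stay in a fixed compact set $\mathbb K$. Keep $f_0,g_0$ from (3), and for $j\ge1$ take
$$f_j=F+\langle\xi_j,\phi\rangle,\qquad g_j=\mathbb E_\pi[g(\cdot,z;\theta_{j-1})]+\langle\xi_j,\phi\rangle.$$
Then $f_j\le g_j$, $\iota_n=0$, and $\bar g_n$ equals $h(s_n;\cdot)$ up to a constant. Moreover, $Z_n=\langle\zeta_n,\phi\rangle-F/A_n$.

**The noise.** Replace $\xi_j$ by $\xi_j\mathbf 1\{s_{j-1}\in\mathbb K\}$, which changes nothing on the paths considered. Assumption 2 gives
$$\mathbb E\|\zeta_{n+1}\|^2\le(1-\beta_{n+1})\mathbb E\|\zeta_n\|^2+C\gamma_{n+1}^2.$$
Summing shows that $\sum_n\gamma_{n+1}\|\zeta_n\|^2<\infty$ almost surely. By Lemma 5, $\sum_j\gamma_j\xi_j$ and $M_n$ converge on these paths. Kronecker's lemma gives $\zeta_n\to0$.

**Quadratic growth.** The map $\Phi=\phi\circ\bar\theta$ is $L$-Lipschitz on a compact neighborhood of $\mathbb K$. For $s\in\mathbb K$, small $u$ and any $\theta$,
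$$h(s+u;\theta)\ge h(s+u;\bar\theta(s+u))\ge h(s;\bar\theta(s))+\langle u,\Phi(s)\rangle-L\|u\|^2.$$
Take $s=s_m$, $\theta=\theta_n$ and $u=-\lambda\Delta_{m,n}\phi$, with a sufficiently small fixed $\lambda\le1/(2L)$. We obtain
$$R_{m,n}\ge h(s_m;\theta_n)-h(s_m;\theta_m)\ge\tfrac\lambda2\|\Delta_{m,n}\phi\|^2.$$

**Conclusion.** For $k\in\{m,n\}$, we have $|\Delta_{m,n}Z_k|\le\|\zeta_k\|\,\|\Delta_{m,n}\phi\|+C/A_m$. Young's inequality gives (4) with
$$r_{m,n}=C(\|\zeta_m\|^2+\|\zeta_n\|^2+1/A_m).$$
These numbers are bounded. By (8) and $\sum_m\gamma_{m+1}/A_m=1$, the series $\sum_n\gamma_{n+1}r_n$ converges. Proposition 2 now gives (9) and the convergence of $\tilde F_n$. Lemma 1 and the compactness of $\mathbb K$ complete the proof. ∎

### A.4 Proof of Theorem 2

Use (3), $\vartheta_n=\theta_n$ and $\Lambda_{m,n}=\Lambda(\theta_n,\theta_m)$. Then $R_{m,n}\ge h(s_m;\theta_n)-h(s_m;\theta_m)\ge0$. Since $\nabla\bar g_m(\theta_m)=0$,
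$$\Delta_{m,n}\bar g_m=\sum_{j=0}^mw_{j,m}\{\Delta_{m,n}g_j-\langle\nabla g_j(\theta_m),\theta_n-\theta_m\rangle\}.$$
Under Assumption 4 the term $j=0$ is nonnegative, and summing the assumed inequality over $1\le j\le m$ proves (10). Thus Lemma 3 applies for either value of $\kappa$.

(a) Under (6), Lemma 3 bounds the left-hand side of (5) uniformly in $N$. This gives the first two claims and (9), and Lemma 1 gives the third. By (12), $\tilde F_n$ also converges.

(b) Since $A_n\varepsilon_n$ is nondecreasing, $\varepsilon_n\ge c\varepsilon_m$ whenever $0\le t_n-t_m\le1$. The summability hypothesis therefore forces $\varepsilon_n\to0$.

Put $X_n=1+\max_{m\le n}|F(\theta_m)|$. Then $\hat\Lambda_n\le CX_n$ and $|M_{n+1}-M_n|\le C\gamma_{n+1}X_n$. By Lemma 5, $\sum_n(M_{n+1}-M_n)/X_n$ converges almost surely.

Suppose that $X_n\to\infty$. Kronecker's lemma gives $\max_{n\le N}|M_n|=o(X_N)$. Since $r_n\le C\varepsilon_n^\kappa X_n$, the other terms on the right of (5) are also $o(X_N)$. As $F$ is bounded below, (5) yields $X_N=o(X_N)$, a contradiction. Hence $X_n$ is bounded and (6) holds.

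(c) By (a), $(\theta_n)$ stays in a compact set $\mathbb H\subset\mathbb T$. Lemma 5 and Kronecker's lemma give $\zeta_n\to0$. The point $s_n-\zeta_n$ belongs to the convex hull of $\{s_0\}\cup\bar s(\mathbb H)$, which is a compact subset of $\mathbb S$. The path is therefore stable. Finally, $\eta$ is continuous and $\tilde F_n$ converges, so Lemma 1 gives the remaining conclusions. ∎

### A.5 Facts common to the two MoE models

Write $\tau_{j,k}=\tau_k(\theta_{j-1};z_j)$, and define the mass of expert $k$ by
$$p_{n,k}=w_{0,n}+\sum_{j=1}^nw_{j,n}\tau_{j,k}.$$
The Hessian of $\bar g_n$ in $\omega$ is $H_n=w_{0,n}H_0+P_nB$, and $cI\preceq H_n\preceq CI$. Since $\nabla\bar g_{n+1}(\theta_n)=\gamma_{n+1}\nabla f(\theta_n;z_{n+1})$,
$$\omega_{n+1}=\omega_n-\gamma_{n+1}H_{n+1}^{-1}\nabla_\omega f(\theta_n;z_{n+1}),\qquad\nabla_\omega f=\big((\mathsf g_k-\tau_k)\hat x\big)_{k<K}.\tag{13}$$
In particular, $\|\omega_{n+1}-\omega_n\|\le C\gamma_{n+1}$.

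In both models the conditional density of $y$ is bounded, with respect to counting measure in the discrete case. Together with Jensen's inequality, this gives
$$Pq_k(\theta;\cdot)\le C\,P\mathsf g_k(\cdot;\omega),\qquad Pe^{-f(\theta;\cdot)}\le C,\qquad\inf F>-\infty.\tag{14}$$

We will verify the following property. For every $\delta>0$ there is $C_\delta$ such that, for all large $n$ with $p_{n,k}\ge\delta$,
$$\|\upsilon_{n+1,k}-\upsilon_{n,k}\|+\sup_x\int\big|e^{-\ell(\upsilon_{n+1,k};x,y)}-e^{-\ell(\upsilon_{n,k};x,y)}\big|\,dy\le C_\delta\gamma_{n+1}.\tag{15}$$

**Lemma 4 (Residuals).** Use the functions (3). In the multinomial model, let $\vartheta_n=\theta_n$. In the Gaussian model, let $\vartheta_n$ have gate $\omega_n$ and satisfy $P\|\tau(\theta_n;\cdot)-\tau(\vartheta_n;\cdot)\|_1=O(n^{-2})$. Then, almost surely, $\mathcal D_n^2\le C(G_n+\varepsilon_n)$. If moreover (15) holds, $F(\theta_n)$ is bounded and $\sum_n\gamma_{n+1}G_n<\infty$, then $\mathcal D_n\to0$.

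### A.6 Proof of Theorem 3

**Step 1: growth of the gate.** The function $\omega\mapsto-\sum_k\tau_{n+1,k}\log\mathsf g_k(x_{n+1};\omega)$ is convex, nonnegative, and equal to $\log K$ at $0$. Its gradient at $\omega_n$ is $\nabla_\omega f(\theta_n;z_{n+1})$. Hence
$$-\omega_n^\top\nabla_\omega f(\theta_n;z_{n+1})\le\log K.$$
Let $H=PB$. Lemma 2 gives $HH_n^{-1}=I+O(\sqrt{\varepsilon_n})$, so (13) implies
$$\omega_{n+1}^\top H\omega_{n+1}\le\omega_n^\top H\omega_n+C\gamma_{n+1}\big(1+\sqrt{\varepsilon_{n+1}}\,\|\omega_n\|\big).$$
By Cauchy–Schwarz and $\sum_j\gamma_j\varepsilon_j<\infty$, we have $\sum_{j\le n}\gamma_j\sqrt{\varepsilon_j}\le C\sqrt{t_n}$. Thus $W_n=\max_{m\le n}\|\omega_m\|$ satisfies $W_n^2\le C(1+t_n+W_n\sqrt{t_n})$, and
$$W_n=O(\sqrt{t_n}).\tag{16}$$
Set $L_n=\log(n+2)+W_n$.

**Step 2: heavy and collapsed experts.** We use a small-ball argument in the style of [10]. Let $\Gamma_{n,k,i}$ and $p_{n,k,i}$ be the matrix and mass statistics of the block $(k,i)$. The latter differs from $p_{n,k}$ only through its initial value, so $p_{n,k,i}\asymp p_{n,k}$. Apply Lemma 2 to the functions $\min\{1,(2-|a^\top\tilde z_i|/b)_+\}$. For all vectors $a$ and all $b>0$, we obtain
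$$a^\top\Gamma_{n,k,i}\,a\ge b^2\big\{p_{n,k}-2\pi(|a^\top\tilde z_i|\le2b)-C\varepsilon_n\big\}.\tag{17}$$

The density assumptions give $\pi(a^\top\tilde z_i=0)=0$ for $a\ne0$. By compactness, $\sup_{\|a\|=1}\pi(|a^\top\tilde z_i|\le2b)\to0$ as $b\to0$. Hence, for large $n$, the bound $p_{n,k}\ge\delta$ implies $\Gamma_{n,k,i}\succeq c_\delta I$.

The statistics of such an expert lie in a compact subset of their domain, on which the update map is smooth. They move by $O(\gamma_{n+1})$ in one step, which proves (15). Some expert always has mass at least $1/K$. For large $n$, that expert has variances bounded away from zero and a uniformly bounded loss $\ell$.

Let $\underline\sigma_n=(n+1)^{-4}$. Call expert $k$ *collapsed at time $n$* if $\sigma_{n,k,i}<\underline\sigma_n$ for some $i$. For such an $i$, use (17) with $a=(-\Upsilon_{n,k,i},1)$ and $b=1/(n+1)$. The left-hand side equals $p_{n,k,i}\sigma_{n,k,i}^2$, and the probability on the right is at most $Cb$. Since $\varepsilon_n\ge c/(n+1)$,
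$$p_{n,k}\le C\varepsilon_n\quad\text{if $k$ is collapsed at time $n$}.\tag{18}$$

**Step 3: a comparison sequence.** Let $\vartheta_n$ be $\theta_n$ with each $\sigma_{n,k,i}$ replaced by $\max\{\sigma_{n,k,i},\underline\sigma_n\}$. This sequence is used only in the proof. It minimizes $\bar g_n$ over $\{\theta:\min_{k,i}\sigma_{k,i}\ge\underline\sigma_n\}$. These sets increase with $n$, so $\bar g_{n+1}(\vartheta_{n+1})\le\bar g_{n+1}(\vartheta_n)$. The floor and the heavy expert of Step 2 give, uniformly in $z$,
$$-C\log(n+2)\le f(\vartheta_n;z)\le CL_n,\qquad f(\theta_n;z)\le CL_n.\tag{19}$$

Let $\Omega_n$ be the set of $z$ such that $|y_i-\Upsilon_{n,k,i}^\top\check x|\ge(n+1)^{-2}$ for all $k,i$. Then $\pi(\Omega_n^c)\le C(n+1)^{-2}$ with a deterministic constant. By Borel–Cantelli, $z_{n+1}\in\Omega_n$ for all large $n$.

A Gaussian density increases with $\sigma$ as long as $\sigma$ is below the absolute residual. On $\Omega_n$, every collapsed expert therefore satisfies
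$$q_k(\theta_n;z)\le q_k(\vartheta_n;z)\le(n+1)^{4Q}e^{-(n+1)^4/2}.$$
The other $q_k$ are unchanged, and $\sum_kq_k(\theta_n;z)\ge e^{-CL_n}\ge e^{-C(n+1)}$. Thus, for large $n$ and $z\in\Omega_n$,
$$\mathrm{KL}\big(\tau(\theta_n;z)\,\|\,\tau(\vartheta_n;z)\big)\le f(\theta_n;z)-f(\vartheta_n;z)\le e^{-n}.$$
The points $\theta_n$ and $\vartheta_n$ have the same gate, so $\iota_n$ equals this divergence at $z_{n+1}$. Using Pinsker's inequality on $\Omega_n$ and (19) on its complement, we conclude that
$$\sum_n\iota_n<\infty,\qquad P\|\tau(\theta_n;\cdot)-\tau(\vartheta_n;\cdot)\|_1=O(n^{-2}),\qquad F(\theta_n)\le F(\vartheta_n)+o(1).\tag{20}$$

**Step 4: the curvature inequality.** We prove (10) with $\Lambda_{m,n}=CL_n$. Fix $m<n$, and write $\Delta=\Delta_{m,n}$ and $\chi(u)=e^u-1-u$. By (19), $|\Delta f|\le CL_n$. Let $\mathcal R$ be the set of experts that are not collapsed at time $m$.

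In Olsen's coordinates [20], $a=(-\Upsilon_{k,i},1)/\sigma_{k,i}$, the block $(k,i)$ of $\bar g_m$ is
$$\tfrac12a^\top\Gamma_{m,k,i}\,a-p_{m,k,i}\log a_{\rm last}.$$
Each $g_j$, including $g_0$, contributes a convex function to this block. For the gate and for the experts in $\mathcal R$, the gradient of the block vanishes at $\vartheta_m$. Its increment is therefore the weighted sum of the first-order Taylor remainders of these contributions.

For an expert outside $\mathcal R$, an unfloored block has a nonnegative increment. A floored block has value at most $p_{m,k,i}/2$ at $\vartheta_m$ and at least $p_{m,k,i}\log\underline\sigma_n$ at $\vartheta_n$. By (18), its increment is at least $-CL_n\varepsilon_m$.

Let $d_{j,k,i}=(y_{j,i}-\Upsilon_{k,i}^\top\check x_j)/\sigma_{k,i}$, viewed as a function of the parameter, and define
$$X_j=\|\Delta\omega\|^2+\sum_{k\in\mathcal R}\tau_{j,k}\sum_i\big\{(\Delta d_{j,k,i})^2+\chi(-\Delta\log\sigma_{k,i})\big\}+(g_j-f_j)(\vartheta_m)+(g_j-f_j)(\vartheta_n).$$
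Computing the Taylor remainders gives
$$c\sum_{j=1}^mw_{j,m}X_j\le R_{m,n}+CL_n\varepsilon_m.\tag{21}$$

For each $j\in[m]$, choose $k=k(j)$ with $\tau_{j,k}\ge1/K$. By (18), the indices with $k(j)\notin\mathcal R$ have total weight at most $C\varepsilon_m$. They contribute at most $CL_n^2\varepsilon_m$ to $P_m(\Delta f)^2$.

For any other $j$, put $u(\theta)=\log\{\tau_k(\theta;z_j)/\tau_{j,k}\}$. Then
$$f_j=-\log\mathsf g_k(x_j;\cdot)+\sum_i\big\{\tfrac12d_{j,k,i}^2+\log\sigma_{k,i}\big\}+u+\log\tau_{j,k}+\text{const}.\tag{22}$$
By (7) and Lemma 7(b), $\chi(u)\le KX_j$ at both $\vartheta_m$ and $\vartheta_n$. Lemma 7(a) now gives
$$|u(\vartheta_m)|+|u(\vartheta_n)|+|\Delta\log\sigma_{k,i}|\le C(\sqrt{X_j}+X_j).$$
Also, $|\Delta\log\mathsf g_k|+|\Delta d_{j,k,i}|\le C\sqrt{X_j}$ by the definition of $X_j$.

Evaluating (22) at $\vartheta_m$, and using (19) and the floor, yields $d_{j,k,i}(\vartheta_m)^2\le C(L_n+X_j)$. Since $|\Delta(d^2)|\le2|d(\vartheta_m)||\Delta d|+(\Delta d)^2$, taking increments in (22) gives
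$$|\Delta f_j|\le C\big(\sqrt{L_nX_j}+X_j\big).$$
Use this bound when $X_j\le L_n$, and $|\Delta f_j|\le CL_n$ otherwise. In both cases $(\Delta f_j)^2\le CL_nX_j$. Together with (21), this proves (10).

**Step 5: conclusion.** By (2) and (16), $\varepsilon_nL_n\to0$. Lemma 3, (20) and the first part of Lemma 4 give
$$\max_{n\le N}F(\theta_n)+\sum_{n<N}\gamma_{n+1}(G_n+\mathcal D_n^2)\le C\Big(1+\sum_{n<N}\gamma_{n+1}\varepsilon_nL_n\Big).$$
For $\alpha=1$ the series on the right converges. For $\alpha<1$ its terms are $O(n^{(1-5\alpha)/2}\log n)$. It therefore converges when $\alpha>3/5$, and gives the bound in (b) otherwise. It also converges if $W_n=O(n^a)$ with $a<2\alpha-1$. Whenever it converges, Lemma 4 gives $\mathcal D_n\to0$. ∎

### A.7 Proof of Theorem 4

**Verification of the assumptions.** The statistics are bounded when $\theta$ is bounded, so Assumption 2 holds. The loss is tame, nonnegative and Lipschitz in $\theta$, uniformly in $z$.

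Let $b$ be the Taylor remainder of $g$ in Assumption 4, and let $e=(g-f)(\theta)+(g-f)(\theta')$. Then
$$b\ge c\Big(\|\omega-\omega'\|^2+\sum_k\tau_k^\circ\|\upsilon_k-\upsilon_k'\|^2\Big).$$
The functions $\log\mathsf g_k$ and $\ell$ are Lipschitz, so Cauchy–Schwarz gives $|J(\theta)-J(\theta')|\le C\sqrt b$. Since $0\le J-f\le g-f$,
$$|f(\theta)-f(\theta')|\le\min\{C\sqrt b+e,\ C\|\theta-\theta'\|\}.$$
Considering separately the cases $e\le C\sqrt b$ and $e>C\sqrt b$ proves Assumptions 3 and 4 with $\Lambda(\theta,\theta')=C(1+\|\theta-\theta'\|)$.

**Verification of (6).** The Hessian of $\bar g_n$ in $\upsilon_k$ is at least $cp_{n,k}I$. As in (13),
$$\|\upsilon_{n+1,k}-\upsilon_{n,k}\|\le C\frac{\gamma_{n+1}\tau_{n+1,k}}{p_{n+1,k}}=C\Big(1-\frac{A_np_{n,k}}{A_{n+1}p_{n+1,k}}\Big)\le C\log\frac{A_{n+1}p_{n+1,k}}{A_np_{n,k}}.$$
The first inequality proves (15). Define $\Psi_n=\log A_n+\sum_k\log(A_np_{n,k})$. This sequence is nondecreasing, $0\le\Psi_n\le Ct_n$, and $\|\theta_n-\theta_m\|\le C(\Psi_n-\Psi_m)$ for $m<n$.

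With $\hat\Psi_n=\sum_{m<n}w_{m+1,n}\Psi_m$, we have
$$\hat\Lambda_n\le C(1+\Psi_n-\hat\Psi_n),\qquad\gamma_{n+1}(\Psi_n-\hat\Psi_n)=\hat\Psi_{n+1}-\hat\Psi_n.$$
Hence $\hat\Lambda_N+\sum_{n\le N}\gamma_{n+1}\hat\Lambda_n\le C(1+t_N)$. By (2), $\varepsilon_nt_n$ decays at a polynomial rate. Summing over dyadic blocks of indices proves (6) with $\kappa=1$.

Theorem 2(a) and Lemma 4 now give all three conclusions. ∎

## B Technical proofs

### B.1 Proof of Lemma 1

Almost surely, $\sum_j\gamma_j\xi_j\mathbf 1\{s_{j-1}\in\mathbb K\}$ converges for every $\mathbb K$ in a countable compact exhaustion of $\mathbb S$. Let $\mathsf s(t)$ be the piecewise linear path with $\mathsf s(t_n)=s_n$. Suppose that $s_{n_i}\to s_*\in\mathbb S$, and put $\theta_*=\bar\theta(s_*)$.

By Assumption 2, $\eta$ is bounded on a closed ball around $s_*$ contained in $\mathbb S$. Until the first exit from this ball, the noise accumulated after time $n_i$ tends to zero uniformly as $i\to\infty$. So there is $b>0$ such that $\mathsf s(t_{n_i}+\cdot)$ stays in the ball on $[0,b]$ for large $i$. By Arzelà–Ascoli, a subsequence converges uniformly to a continuous path $\mathsf s_*$.

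On these windows, $v_{m,n}\ge c\gamma_{m+1}$. The tails of (9) therefore dominate a constant multiple of Riemann sums converging to
$$\iint_{0\le u\le t\le b}\big\{h(\mathsf s_*(u);\bar\theta(\mathsf s_*(t)))-h(\mathsf s_*(u);\bar\theta(\mathsf s_*(u)))\big\}\,du\,dt.$$
Thus this integral is zero. Its integrand is continuous and nonnegative, so P4 gives $\bar\theta(\mathsf s_*(t))\equiv\theta_*$. In particular, $\nabla\phi(\theta_*)^\top\mathsf s_*(t)\equiv\nabla\psi(\theta_*)$. Summing (1) over the windows and using Proposition 1(a), we find
$$0=\nabla\phi(\theta_*)^\top\{\mathsf s_*(b)-\mathsf s_*(0)\}=\lim_i\sum_{n:\,0\le t_n-t_{n_i}\le b}\gamma_{n+1}\nabla F(\theta_n)=b\,\nabla F(\theta_*).$$

On a stable path, the same extraction gives a bounded limit path on all of $\mathbb R$, again with $\bar\theta\circ\mathsf s_*\equiv\theta_*$. The weights $v_{m,n}$ give mass at most $Ce^{-2b}$ to $\{m:t_n-t_m>b\}$. Hence $\tilde F_{n_i}\to F(\theta_*)$ along the extracted subsequence. Every subsequence has such a further subsequence, so $F(\theta_n)-\tilde F_n\to0$.

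If $\eta$ is continuous, the limit path solves $\dot{\mathsf s}_*=\bar s(\theta_*)-\mathsf s_*$. The only solution bounded on $\mathbb R$ is constant, so $s_*\in\mathbb F$. ∎

### B.2 Proof of Lemma 2

Fix $n\ge1$, $\lambda\in(0,1]$ and a sign. Put $\nu=\max_jw_{j,n}\ge1/(n+1)$, $\tilde P=(1-w_{0,n})P$, and
$$X=\sup_{u\in\mathcal U}\big\{\pm(P_n-\tilde P)u-\lambda(P_n+\tilde P)u^2\big\}.$$
Continuity in the index makes $X$ measurable. Introduce an independent copy $(z_j')$ of the sample and independent uniform signs $\epsilon_j$. Jensen's inequality and the exchange of $z_j$ with $z_j'$ give
$$\mathbb Ee^{\lambda X/\nu}\le\mathbb E\sup_u\exp\Big(\frac\lambda\nu\sum_{j=1}^nw_{j,n}\big[\epsilon_j\{u(z_j)-u(z_j')\}-\lambda\{u(z_j)^2+u(z_j')^2\}\big]\Big).$$

Round each value of $u$ down to a multiple of $1/(n+1)$. This changes the exponent by at most $6$. The rounded vector is determined by the trace of the subgraph of $u$ on $2n(2n+3)$ points. By Lemma 6, there are at most $(n+2)^C$ such vectors.

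For each fixed vector, the expectation over the signs is at most $1$. This follows from $\cosh t\le e^{t^2/2}$, $(a-a')^2\le2(a^2+a'^2)$ and $w_{j,n}\le\nu$. Thus $\mathbb Ee^{\lambda X/\nu}\le e^6(n+2)^C$.

Apply Markov's inequality and Borel–Cantelli, and replace $\tilde P$ by $P$ at a cost of at most $\nu$. For any deterministic sequence $\lambda_n\in(0,1]$, almost surely,
$$|P_nu-Pu|\le\lambda_n(P_n+P)u^2+C\varepsilon_n/\lambda_n\quad\text{for all }n\text{ and }u.$$
The choices $\lambda_n=\lambda$ and $\lambda_n=\min\{1,\sqrt{\varepsilon_n}\}$ give the first two claims; the second is trivial when $\varepsilon_n>1$. For the last two, apply the first claim to the tame family $\{u^2\}$ with $\lambda=1/3$, and use $u^4\le u^2$. ∎

### B.3 Proof of Lemma 3

The function $u=\Delta_{m,n}f/\Lambda_{m,n}$ belongs to a fixed tame family with values in $[-1,1]$, indexed by two parameters and a scale. Also, $\Delta_{m,n}Z_k=\Lambda_{m,n}(P_k-P)u$ for $k\in\{m,n\}$.

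If $\kappa=1$, Lemma 2 with $\lambda=1/600$ gives
$$|(P_k-P)u|\le\tfrac1{100}P_mu^2+C(\varepsilon_m+\varepsilon_n),$$
and we apply (10). If $\kappa=1/2$, we use $|(P_k-P)u|\le C\sqrt{\varepsilon_k}$ instead. In both cases (4) holds with
$$r_{m,n}=C\Lambda_{m,n}(\varepsilon_m^\kappa+\varepsilon_n^\kappa).$$
Since $\varepsilon_m^\kappa\le(A_n/A_m)\varepsilon_n^\kappa$, (8) gives $r_n\le C\varepsilon_n^\kappa\hat\Lambda_n$.

The increments of $M$ are conditionally centered. We also have $\gamma_{n+1}\le\gamma_n\le\varepsilon_n$ for $n\ge1$. By Cauchy–Schwarz and (8),
$$\mathbb E[(M_{n+1}-M_n)^2\mid\mathcal F_n]\le C\gamma_{n+1}\varepsilon_n\hat\Lambda_n\sum_{m<n}v_{m,n}\frac{P(\Delta_{m,n}f)^2}{\Lambda_{m,n}}.$$
If $\kappa=1$, the last fraction is at most $C\rho_{m,n}$, by (10) and $Pu^2\le2P_mu^2+C\varepsilon_m$. If $\kappa=1/2$, it is at most $\Lambda_{m,n}\le C\rho_{m,n}/\sqrt{\varepsilon_n}$.

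When $\varepsilon_n^\kappa\hat\Lambda_n$ is bounded, we therefore have $\langle M\rangle_N\le C\sum_{n<N}\gamma_{n+1}\rho_n$. By Lemma 5, $\max_{n\le N}|M_n|$ is either bounded or negligible compared with this sum. It can thus be absorbed into the other terms of (5). ∎

### B.4 Proof of Lemma 4

**The bound.** By (7) and Pinsker's inequality,
$$\sum_{j=1}^nw_{j,n}|\tau_{j,k}-\tau_k(\vartheta_n;z_j)|\le\sqrt{2G_n}.$$
For any fixed polynomial $a(z)$, Lemma 2 then gives
$$\Big|\sum_{j=1}^nw_{j,n}\tau_{j,k}a(z_j)-P[\tau_k(\vartheta_n;\cdot)a]\Big|^2\le C(G_n+\varepsilon_n).$$

As a function of $\omega$, $E_n$ is nonnegative and has a uniformly Lipschitz gradient. As in [16], this implies $\|\nabla_\omega E_n(\vartheta_n)\|^2\le CG_n$. Now $\bar g_n=P_nf+E_n$ and $\nabla_\omega\bar g_n(\vartheta_n)=0$. Lemma 2, applied to the coordinates of $\nabla_\omega f$, yields $\|\nabla_\omega F(\vartheta_n)\|^2\le C(G_n+\varepsilon_n)$.

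In the multinomial model, the same argument applies to the full gradient, because $f$ has bounded first and second derivatives. In the Gaussian model, the hypothesis lets us replace $\vartheta_n$ by $\theta_n$ in these estimates. The intercept coordinates of $\nabla_\omega F$ are $P(\mathsf g_k-\tau_k)$ for $k<K$, and these quantities sum to zero over $k\in[K]$. Altogether,
$$\mathcal D_n^2+\sum_k|p_{n,k}-P\tau_k(\theta_n;\cdot)|^2+\sum_k|p_{n,k}-P\mathsf g_k(\cdot;\omega_n)|^2\le C(G_n+\varepsilon_n).\tag{23}$$

**Convergence.** Under the additional hypotheses, the right-hand side of (23) is summable with weights $\gamma_{n+1}$. We use Lemma 7(c) repeatedly. The sequence $p_{n,k}-P\mathsf g_k(\cdot;\omega_n)$ moves by $O(\gamma_{n+1})$ per step, so it tends to zero.

Take $n$ large and $m\ge n$ with $t_m-t_n\le b\le\delta$. There are two cases.

- If $p_{n,k}\ge2\delta$, the mass stays above $\delta$ on this window. Then (13) and (15) give $P|q_k(\theta_m;\cdot)-q_k(\theta_n;\cdot)|\le C_\delta b$.
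- Otherwise, $P\mathsf g_k\le4\delta$ at both times, and (14) bounds the same quantity by $C\delta$.

Thus $q(\theta_n;\cdot)$ is asymptotically equicontinuous in $L^1(\pi)$.

By (14) and the boundedness of $F(\theta_n)$, we have $\pi(f(\theta_n;\cdot)>\lambda)\le C/\lambda$ for $\lambda>0$. Hence
$$P\|\tau(\theta_m;\cdot)-\tau(\theta_n;\cdot)\|_1\le C/\lambda+2e^\lambda P\|q(\theta_m;\cdot)-q(\theta_n;\cdot)\|_1.$$
So $\tau(\theta_n;\cdot)$ is also asymptotically equicontinuous in $L^1(\pi)$. The same then holds for $\nabla_\omega F(\theta_n)$, for $p_{n,k}-P\tau_k(\theta_n;\cdot)$ and, in the Gaussian model, for $\eta^{\rm ex}(s_n)$. By (23), all of these tend to zero.

In the multinomial model, it remains to treat $\nabla_{\upsilon_k}F=P[\tau_k\nabla\ell(\upsilon_k;\cdot)]$. In the first case above, $\upsilon_k$ moves by at most $C_\delta b$, and $\nabla\ell$ is bounded and Lipschitz. In the second, this gradient has norm at most $CP\tau_k\le C\delta$ at both times. It is therefore asymptotically equicontinuous, and tends to zero by (23). ∎

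## C Technical results

**Lemma 5** (see [24, §§12.13–12.14], with localization by stopping). Let $(M_n)$ be adapted, with conditionally centered increments of finite conditional variance. Let $\langle M\rangle_n$ be the sum of these variances. Almost surely, $M_n$ converges if $\langle M\rangle_\infty<\infty$, and $M_n=o(\langle M\rangle_n)$ otherwise.

**Lemma 6** (see [23], [13] and [6, Chapter 5]). The structure $(\mathbb R,+,\cdot,\exp)$ is o-minimal, and every family of sets definable in it has finite VC dimension $V$. By Sauer's lemma, such a family has at most $(N+1)^V$ traces on any $N$ points.

**Lemma 7.** Let $\chi(u)=e^u-1-u$.

(a) For all real $u$, $|u|\le\chi(u)+\sqrt{2\chi(u)}$.

(b) For positive probability vectors, $\mathrm{KL}(\tau^\circ\|\tau)=\sum_k\tau_k^\circ\chi(\log(\tau_k/\tau_k^\circ))\ge\frac12\|\tau-\tau^\circ\|_1^2$.

(c) Call a sequence $(a_n)$ in a normed space *asymptotically equicontinuous* if
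$$\lim_{b\downarrow0}\limsup_n\sup_{m:\,0\le t_m-t_n\le b}\|a_m-a_n\|=0.$$
If such a sequence satisfies $\sum_n\gamma_{n+1}\|a_n\|^2<\infty$, then $a_n\to0$.

*Proof.* Part (a) follows from the elementary bound $\chi(u)\ge u^2/(2+|u|)$. In (b), the identity is direct and the inequality is Pinsker's. If (c) failed, infinitely many disjoint time windows of a fixed length would each contribute a fixed positive amount to the series. ∎
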